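# FIELD RECOVERY AND FAULT DIAGNOSTICS OF RANDOMLY FAILING PLANAR ARRAYS FROM ONE INTENSITY SCAN, AT A NOISE LEVEL INDEPENDENT OF ARRAY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract** - Consider $N$ isotropic scalar radiators on a planar square lattice with spacing at most half a wavelength. Their excitations are bounded, random and stationary, with finite-range dependence, positive mean and positive variance. The intensity is sampled on one patch facing the array, and the geometry keeps its proportions as $N$ grows. We prove that, with probability tending to one, a fixed neural net recovers the complex field on the patch to any prescribed mean square accuracy. For radiators with finitely many states, a second net identifies all but any prescribed fraction of them. The total cost is $O(N\log N)$, and the number of samples may be an arbitrarily small fixed fraction of $N$. The tolerated noise and position errors are adversarial, at a level that is not explicit but does not depend on $N$. The key step is that the complex zero set of the limiting Gaussian field is almost surely smooth and connected.

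## 1. INTRODUCTION

Locating the failed radiators of a large array is much cheaper if only intensities are measured, on a single surface. Such a method is useful for very large arrays only if the accuracy it demands does not grow with the number $N$ of radiators.

Castaldi, Pierro and Pinto [1] treated this problem with a mean field neural net. Their simulations, with random on/off faults, showed tolerance to measurement noise and to errors in the radiator positions. They held that no algorithm can succeed once $N$ exceeds the number of degrees of freedom of the measured field, and they left radiators with several states to future work. Later phaseless methods exploit sparsity of the faults and are assessed numerically and experimentally [2, 3].

When a fixed fraction of the radiators fails, the near field consists of a coherent beam and a speckle of comparable or greater strength. The data then form an in-line hologram [4] of a strong object, and cannot be linearized. Uniqueness theorems for noiseless data are available in the far zone [5, 6] and in the Fresnel zone [7]. Stability is the difficulty. Even for the linearized Fresnel problem, the constants of Maretzke and Hohage [8] deteriorate with the Fresnel number, exponentially so for general complex objects. Far-zone ill-conditioning is analyzed in [9]. The standard algorithms with noise guarantees use random measurement vectors [10] or a separate, known reference object [11]. We know of no guarantee for a single free-space scan at a relative noise level independent of $N$.

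This paper gives such a guarantee for planar lattice arrays with random excitations, scanned on a patch facing the aperture, in any geometry of fixed proportions. The precise assumptions are in Section 2. Theorem II recovers the complex field, however strong the speckle is compared with the beam. Theorem III identifies all but a small fraction of the radiators when they have finitely many states. It applies to any fixed fault probability in $(0,1)$, to finite-range clusters of faults, and to any fixed ratio between $N$ and the number of samples. The tolerated noise is a constant fraction of the mean intensity, hence of order $N$ times the intensity of one radiator.

The nets used here are feedforward. Nothing is claimed about the recurrent net of [1], or about linear arrays.

The link between irreducibility and phase retrieval is classical [5, 6]. The new ingredient is Theorem I, which establishes irreducibility for the infinite random field seen locally by the probe. This makes phase retrieval a *local* problem, which is why $N$ drops out. The proof adapts Bertini's pencil argument, with a gradient bound at infinity of the kind used for polynomials in [12]. Recovery of binary images from incomplete complex Fourier data has been studied, e.g., in [13]. The version needed here follows from prediction theory [14] and Furstenberg's disjointness argument [15].

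Section 2 describes the model. Section 3 studies the limiting random fields, and Section 4 constructs the nets. The recovery theorems are proved in Section 5, and their limits are discussed in Section 6. Section 7 concludes. Two asymptotic calculations are deferred to Appendices A and B.

## 2. ARRAY DIAGNOSTICS FROM A SINGLE INTENSITY SCAN

The lattice spacing is the unit of length, and the wavenumber satisfies $0<k\le\pi$. Fix $d>0$ and nonempty bounded open sets $S,B\subset\mathbb R^2$, with boundaries of zero area and $\overline B\subset S$. For large $n$, the radiators and the probes occupy

$$A_n=\mathbb Z^2\cap nS,\qquad X_n=\tfrac12\mathbb Z^2\cap nB,$$

on parallel planes a distance $nd$ apart. Their numbers are $N\sim n^2|S|$ and $M\sim4n^2|B|$. Thus $M/N$ is as small as desired if $B$ is small. We write $\|\cdot\|$ for the root mean square over $A_n$ or $X_n$.

Let $\rho(t)=(|t|^2+d^2)^{1/2}$. With a convenient constant phase factor, the field of the excitations $s_j$ is

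$$E(x)=\sum_{j\in A_n}s_j\,g_n(x-j),\qquad g_n(x)=-ie^{-iknd}\,\frac{e^{ikr}}{r},\quad r=n\rho(x/n).\tag{1}$$

No paraxial approximation is made.

**Definition I** - Fix an integer $R\ge0$ and $\eta>0$. The class $\mathcal L$ consists of the stationary laws of complex fields $(s_j)_{j\in\mathbb Z^2}$ such that:

- $|s_j|\le1$;
- families indexed by sets at distance greater than $R$ are independent;
- the mean $\mu$ is real, with $\mu\ge\eta$, and $\operatorname{Var}s_0\ge\eta$.

For a finite set $\mathcal A\subset\mathbb C$, the subclass $\mathcal L_{\mathcal A}$ consists of the $\mathcal A$-valued laws in $\mathcal L$ that give each symbol probability at least $\eta$. •

Both classes are weakly compact, and their members are ergodic. Independent on/off faults of probability $P_F$ belong to $\mathcal L_{\{0,1\}}$ whenever $P_F(1-P_F)\ge\eta$.

**Definition II** - Let $0<\sigma\le1$. Let $\widetilde E$ be the field (1) after $s_j$ is replaced by $s_j+e_j$ and radiator $j$ is displaced by $\delta_j\in\mathbb R^3$. Data $I:X_n\to\mathbb R$ are *$\sigma$-admissible* for $s$ if, for some such errors,

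$$\|e\|\le\sigma,\qquad\max_j|\delta_j|\le\sigma,\qquad\frac1M\sum_{x\in X_n}\big|I(x)-|\widetilde E(x)|^2\big|\le\sigma.\tag{2}$$

The errors are unknown and may depend on $s$ in any way. •

Fix a nonzero $\chi\in C_c^\infty(B)$ with $\chi\ge0$. Define the back-propagation operator $P$ and the filters $\kappa_p$, $p\in S$, by

$$(Pf)_j=\frac14\sum_{x\in X_n}\chi(x/n)\,\overline{g_n(x-j)}\,f(x),\qquad j\in A_n,\tag{3}$$

$$\kappa_p(v)=\int\frac{\chi(t)\,e^{-ikv\cdot\nabla\rho(t-p)}}{\rho(t-p)^2}\,dt,\qquad(\kappa_p\star s)_j=\sum_{v\in\mathbb Z^2}\kappa_p(v)s_{j+v}.\tag{4}$$

Note that $\kappa_p(0)>0$. The next two lemmas are proved in the Appendices.

**Lemma I** - The following hold for large $n$, uniformly over all $s$ with $|s_j|\le1$, with $C$ independent of $n$ and $\sigma$.

(a) $\|E\|\le C$, $\ \|\widetilde E-E\|\le C\sigma$, and $\|Pf\|\le C\|f\|$.

(b) $\big\|\sum_{j\in A_n}g_n(\cdot-j)-2\pi/k\big\|\to0$ and $\big\|\sum_{j\in A_n}(-1)^{j_1+j_2}g_n(\cdot-j)\big\|\to0$.

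(c) $|\kappa_p(v)|\le C(1+|v|)^{-3}$. For fixed $u\in\mathbb Z^2$, one has $(PE)_{j+u}-(\kappa_{j/n}\star s)_{j+u}\to0$, uniformly for $j/n$ in compact subsets of $S$.

By (b), $\|E-E^*\|\to0$ uniformly, where

$$E^*(x)=\frac{2\pi\mu}{k}+\sum_{j\in A_n}(s_j-\mu)\,g_n(x-j).\tag{5}$$

**Definition III** - A *speckle field* with parameters $(a,w)$ is

$$F(x)=a+\int e^{i\xi\cdot x}\sqrt{w(\xi)}\,dW(\xi),\tag{6}$$

where $a>0$ and $W$ is circular complex Gaussian white noise. The density $w$ is bounded, is continuous and positive on an open set $\Omega\subset\mathbb R^2$, and vanishes elsewhere. We require that $\overline\Omega\subset\{|\xi|<\pi\}$ and that the origin be interior to the convex hull of $\Omega$. •

**Lemma II** - To each $t\in B$ and $\nu\in\mathcal L$ there corresponds a speckle field $F_{t,\nu}$, whose mean and covariance are continuous in $(t,\nu)$, with the following properties.

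(a) Let $s$ have law $\nu_n\to\nu$, and let $x_n/n\to t$ and $x_n'/n\to t'$, where $t,t'\in B$ are distinct. The joint finite-dimensional laws of $E^*(x_n+\cdot)$ and $E^*(x_n'+\cdot)$ converge to those of independent fields $F_{t,\nu}$ and $F_{t',\nu}$. Every moment of $E^*(x)$ is bounded uniformly in $x$, $n$ and the law.

(b) If $t$ is not the centroid of $S$, then for all $\nu,\nu'$ the densities $w_{t,\nu'}(\xi)$ and $w_{t,\nu}(-\xi)$ differ on a set of positive measure.

In particular the mean intensity stays between two positive constants. Up to a constant factor, $\sigma$ is therefore a relative noise level.

## 3. RANDOM FIELD PROPERTIES

Formula (6) defines a random entire function of $z=x+iy\in\mathbb C^2$. Put

$$h(y)=\sup_{\xi\in\Omega}(-\xi\cdot y),$$

and choose $\gamma>0$ such that $h(y)\ge2\gamma|y|$. Tile $\mathbb C^2$ by unit cubes centered at the points $z_0=x_0+iy_0$ of $\mathbb Z^2+i\mathbb Z^2$.

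**Lemma III** - Almost surely there is $K<\infty$ such that

$$|\partial^\alpha F(z)|\le K(1+|z|)e^{h(y)},\qquad z\in\mathbb C^2,\quad|\alpha|\le2.\tag{7}$$

*Proof* - Since $F(z)$ is Gaussian and $h\ge0$, we have $\mathbb E|F(z)|^6\le Ce^{6h(y)}$. By Cauchy's estimates and the mean value inequality, the supremum of $|\partial^\alpha F|^6$ on the cube at $z_0$ has expectation at most $Ce^{6h(y_0)}$. Hence $|\partial^\alpha F|$ exceeds $(1+|z_0|)e^{h(y_0)}$ somewhere on that cube with probability at most $C(1+|z_0|)^{-6}$. These probabilities are summable, and the Borel–Cantelli lemma applies. •

**Lemma IV** - Almost surely $F$ and $\nabla F$ have no common zero in $\mathbb C^2$, and for all sufficiently large $|z|$,

$$|F(z)|+|\nabla F(z)|\ge\Lambda(z):=(1+|z|)^{-5}e^{h(y)-\gamma|y|}.\tag{8}$$

*Proof* - Take a finite $(\gamma/6)$-net of $\Omega$. Around each of its points take a closed disc in $\Omega$ of radius at most $\gamma/6$. For every $y$, the inequality $-\xi\cdot y\ge h(y)-\gamma|y|/3$ holds throughout one of these discs. Therefore, for $(c_0,c')\in\mathbb C\times\mathbb C^2$,

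$$\operatorname{Var}\big(c_0F(z)+c'\cdot\nabla F(z)\big)=\int|c_0+ic'\cdot\xi|^2e^{-2\xi\cdot y}w\,d\xi\ \ge\ c\,(|c_0|^2+|c'|^2)\,e^{2h(y)-2\gamma|y|/3}.$$

This bounds the density of the Gaussian vector $(F,\nabla F)(z)\in\mathbb C^3$, and gives

$$\mathbb P\big(|F(z)|+|\nabla F(z)|\le b\big)\le Cb^6e^{-6h(y)+2\gamma|y|}.\tag{9}$$

It suffices to work on the event that (7) holds with a given integer $K$. Consider the cube at $z_0$, and put $L=1+|z_0|$. Cover the cube by a net of mesh $L^{-6}e^{-\gamma|y_0|}$, having at most $CL^{24}e^{4\gamma|y_0|}$ points.

If (8) fails in the cube, then (7) gives $|F|+|\nabla F|\le C_K\Lambda(z_0)$ at some net point. By (9), the probability of this is at most

$$C_K\,L^{24}e^{4\gamma|y_0|}\cdot L^{-30}e^{-4\gamma|y_0|}=C_KL^{-6}.$$

The Borel–Cantelli lemma yields (8).

In a fixed cube, the same argument with mesh $b$ bounds the probability of a common zero by $Cb^{-4}b^6$. Letting $b\to0$ completes the proof. •

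We can now prove the central fact.

**Theorem I** - The zero set in $\mathbb C^2$ of a speckle field is almost surely smooth and connected.

*Proof* - Fix a realization satisfying Lemma IV. Its zero set is smooth. Let $z',z''$ be distinct zeros. Define

$$Q(z)=\ell(z)\left(\frac{\sin\delta z_1}{\delta z_1}\cdot\frac{\sin\delta z_2}{\delta z_2}\right)^{7}.$$

Here $\ell$ is affine, with $\ell(z')=0$, $\ell(z'')\ne0$, and $\nabla\ell$ not proportional to $\nabla F(z')$. The number $0<\delta\le\gamma/10$ is so small that the bracket vanishes at neither point. Then

$$|Q(z)|+|\nabla Q(z)|\le C(1+|z|)^{-6}e^{\gamma|y|}=o(\Lambda(z)),\qquad|z|\to\infty.\tag{10}$$

Consider the pencil $F_\tau=F+\tau Q$, $\tau\in\mathbb C$, with zero sets $Z_\tau$. Every $Z_\tau$ contains $z'$.

*Singular members.* On $Z_\tau$ we have $|F|=|\tau Q|$. So (8) and (10) show that, for $\tau$ in a bounded set and $z\in Z_\tau$ outside a sufficiently large ball,

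$$|\nabla F_\tau(z)|\ge\Lambda(z)/2\ge|Q(z)|.\tag{11}$$

The analytic set $\{(z,\tau):F_\tau(z)=0,\ \nabla F_\tau(z)=0\}$ therefore projects properly to the $\tau$-plane. By Remmert's proper mapping theorem [16], its image $\Sigma$ is analytic. Since $0\notin\Sigma$, the set $\Sigma$ is closed and discrete.

*Transport.* Along a segment $\tau(\theta)$ in $\mathbb C\setminus\Sigma$, solve

$$\frac{dz}{d\theta}=-\frac{d\tau}{d\theta}\,Q(z)\,\frac{\overline{\nabla F_\tau(z)}}{|\nabla F_\tau(z)|^2}.\tag{12}$$

This equation preserves the relation $F_\tau(z)=0$. On that set its speed is bounded, by (11) outside a ball and by compactness inside. Solutions thus exist along the whole segment, in both directions. They give a homeomorphism between the initial and the final zero set. It fixes $z'$, because $Q(z')=0$.

*Connectedness.* Where $Q\ne0$, put $\tau(z)=-F(z)/Q(z)$, and let

$$U=\{z:Q(z)\ne0,\ \tau(z)\notin\Sigma\}.$$

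This set contains $z''$. It is obtained from $\mathbb C^2$ by twice removing a proper analytic subset, so it is connected. Call $z\in U$ *linked* if $z$ and $z'$ lie in the same component of $Z_{\tau(z)}$.

This property is locally constant. Indeed, let $z$ be close to $\zeta\in U$, and apply (12) along the short segment from $\tau(z)$ to $\tau(\zeta)$. The point $z$ is carried to a point of the smooth curve $Z_{\tau(\zeta)}$ close to $\zeta$, hence in the component of $\zeta$. Since the transport fixes $z'$, the point $z$ is linked exactly when $\zeta$ is.

Linked points exist. The vectors $\nabla Q(z')$ and $\nabla F(z')$ are independent, so $Z_0$ has points arbitrarily close to $z'$ at which $Q\neq0$. Therefore all points of $U$ are linked. In particular, $z''$ and $z'$ lie in the same component of $Z_0$. •

Call a realization *regular* if it satisfies the conclusions of Lemmas III and IV and Theorem I, and if its averages over large real squares obey

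$$\langle F\rangle=a,\qquad\big\langle F(\cdot+u)\overline F\big\rangle=a^2+\int e^{i\xi\cdot u}w(\xi)\,d\xi,\quad u\in\mathbb Q^2.\tag{13}$$

A stationary Gaussian field with a spectral density is ergodic, so almost every realization is regular.

**Lemma V** - Let $F_1,F_2$ be regular realizations for the parameters $(a_1,w_1)$ and $(a_2,w_2)$. Suppose that $w_2(\xi)$ is not almost everywhere equal to $w_1(-\xi)$. If $|F_1|=|F_2|$ on $\frac12\mathbb Z^2$, then $F_1=F_2$.

*Proof* - By (7) and the Paley–Wiener–Schwartz theorem, $|F_1|^2-|F_2|^2$ has polynomial growth on $\mathbb R^2$ and has spectrum in a compact subset of $\{|\xi|<2\pi\}$. By the sampling theorem it vanishes. Writing $F^\#(z)=\overline{F(\bar z)}$, we obtain

$$F_1F_1^\#=F_2F_2^\#\quad\text{on }\mathbb C^2.$$

If $F_2$ has zeros, they form a connected smooth curve, on which one of $F_1,F_1^\#$ must vanish identically. Call that function $G$. Its zero set is also a connected smooth curve, so the two curves coincide. Both functions vanish simply there. If $F_2$ has no zeros, neither has $F_1$, and we take $G=F_1$.

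In either case $F_2=e^qG$ with $q$ entire. Both $F_2$ and $G$ have exponential type. By Hadamard's factorization theorem, $q$ is affine on every complex line on which $G\not\equiv0$, and hence $q$ is affine. Since $|e^q|=1$ on $\mathbb R^2$, we have $q(z)=i(\xi_0\cdot z+\theta)$ with $\xi_0$ and $\theta$ real.

By (13), the measure $a_2^2\delta_0+w_2\,d\xi$ is then the translate by $\xi_0$ of $a_1^2\delta_0+w_1(\pm\xi)\,d\xi$. The minus sign corresponds to $G=F_1^\#$. Comparing atoms gives $\xi_0=0$, and the hypothesis excludes the minus sign. Finally $a_2=e^{i\theta}a_1$ forces $e^{i\theta}=1$. •

The next lemma plays the same role for the radiator states.

**Lemma VI** - Let $(s,s')$ be jointly stationary, with both marginal laws in $\mathcal L_{\mathcal A}$. If $\kappa\star s=\kappa\star s'$ almost surely for some fixed nonzero $\kappa\in\ell^1(\mathbb Z^2)$, then $s=s'$ almost surely.

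*Proof* - Put $D=s-s'$. The symbol of $\kappa$ is continuous and not identically zero, so the spectral measure of $D$ vanishes on a nonempty open set.

By the theorem of Helson and Lowdenslager [14], the mean square error of linear prediction of $D_0$ from its lexicographic past equals the geometric mean of the absolutely continuous spectral density. Here that mean is zero. Thus $D_0$ is a function of its past. Since $D$ takes finitely many values, the chain rule for the entropy $H$ gives $H(D_T)=o(|T|)$ for large squares $T$.

On $T'=T\cap(R+1)\mathbb Z^2$ the variables $s_j$ are independent. Hence

$$|T'|\,H(s_0)=H(s_{T'})\le H(D_T)+|T'|\,H(s_0\mid D_0).$$

Letting $T$ grow shows that $s_0$ is independent of $D_0$. The same holds for $s_0'$, and so

$$\operatorname{Var}D_0=\operatorname{Cov}(D_0,s_0)-\operatorname{Cov}(D_0,s_0')=0.$$

Thus $D_0$ is a constant $c$. Every symbol occurs under both laws, so $\mathcal A-c=\mathcal A$. As $\mathcal A$ is finite, $c=0$. •

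## 4. NEURAL NETWORK PROPERTIES

A *net* is a finite sum $\sum_ic_i\tanh\ell_i(Y)$, where $c_i\in\mathbb C$ and each $\ell_i$ is a real affine function of finitely many coordinates of $Y\in\mathbb R^{\mathbb N}$. A complex input counts as two coordinates. Nets are bounded and Lipschitz, and they form a vector space.

By Hornik's theorem [17], nets are dense in $L^2$ of any finite measure on a finite-dimensional space. By martingale convergence, the same holds on $\mathbb R^{\mathbb N}$.

**Lemma VII** - Let $\mathbb P_\nu$ be laws of a pair $(X,Y)\in\mathbb C\times\mathbb R^{\mathbb N}$, depending weakly continuously on $\nu$ in a compact metric space, with $\sup_\nu\mathbb E_\nu|X|^4<\infty$. Suppose that under every mixture of these laws $X$ is almost surely a function of $Y$. Then for every $\beta>0$ there is one net $\varphi$ such that

$$\mathcal R_\varphi(\nu):=\mathbb E_\nu|X-\varphi(Y)|^2<\beta^2\quad\text{for all }\nu.$$

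*Proof* - The risk $\mathcal R_\varphi(\nu)$ is continuous in $\nu$ and convex in $\varphi$. The continuous functions of $\nu$ that majorize some $\mathcal R_\varphi$ thus form a convex set.

If the claim fails, this set misses the open convex set of functions that are everywhere below $\beta^2$. The Hahn–Banach and Riesz theorems then give a probability measure $\Pi$ with $\int\mathcal R_\varphi\,d\Pi\ge\beta^2$ for all $\varphi$. But under the mixture $\Pi$, the variable $X$ is a square integrable function of $Y$. This contradicts the density of nets. •

**Lemma VIII** - Let $t$ be uniform on $B$ and $p$ uniform on $S$, with $p$ independent of $s$. For every $\beta>0$ there are nets $\varphi$ and $\psi$ such that

$$\mathbb E\Big|F_{t,\nu}(0)-\varphi\big(t,(|F_{t,\nu}(u)|^2)_{u\in\frac12\mathbb Z^2}\big)\Big|^2<\beta^2\quad\text{for all }\nu\in\mathcal L,\tag{14}$$

$$\mathbb E_\nu\big|s_0-\psi(p,\kappa_p\star s)\big|^2<\beta^2\quad\text{for all }\nu\in\mathcal L_{\mathcal A}.\tag{15}$$

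*Proof* - We apply Lemma VII. Continuity and the moment bounds follow from Lemmas I(c) and II. Given a mixture, draw two copies of $\nu$ and of the field, conditionally independent given the net's input $Y$. It suffices to show that the two fields agree, since the conditional variance of $X$ then vanishes.

In (14), the copies share $t$ and the sampled intensities. Almost surely both are regular and $t$ is not the centroid of $S$. They agree by Lemmas II(b) and V.

In (15), the copies share $p$ and the filtered field, and $(p,s,s')$ is stationary. In almost every ergodic component $p$ is constant. The two marginals of that component lie in $\mathcal L_{\mathcal A}$, because they are ergodic components of a mixture of ergodic laws from that class. Lemma VI gives $s=s'$. •

These nets involve neither $n$ nor the particular fault law.

## 5. DISCRETE IMPLEMENTATION

The algorithm has three steps. Inputs that fall outside $X_n$ or $A_n$ are set to zero.

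1. Estimate the field by $\widehat E(x)=\varphi\big(x/n,(I(x+u))_u\big)$, for $x\in X_n$.
2. Back-propagate: $b=P\widehat E$.
3. For $j\in A_n$, let $\widehat s_j$ be a symbol of $\mathcal A$ nearest to $\psi\big(j/n,(b_{j+u})_u\big)$.

Each net reads a fixed finite window, so only $o(n^2)$ outputs are affected by missing inputs. Steps 1 and 3 cost $O(N)$ arithmetic operations and elementary function evaluations. Step 2 is a convolution, which costs $O(N\log N)$ by the fast Fourier transform.

**Theorem II** - Fix $k,d,S,B,R,\eta$ as in Section 2, and $\varepsilon>0$. There are a net $\varphi$ and a number $\sigma>0$, both independent of $n$, with the following property. With probability tending to one as $n\to\infty$, uniformly over the laws in $\mathcal L$,

$$\|\widehat E-E\|\le\varepsilon\quad\text{for all data that are $\sigma$-admissible for }s.$$

*Proof* - Take $\varphi$ from (14) with $\beta=\varepsilon/4$. By compactness it suffices to consider laws $\nu_n\to\nu$.

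Let $\widehat E^*$ be the output of step 1 for the ideal data $|E^*|^2$. The quantity $\|\widehat E^*-E^*\|^2$ is an average of local terms with bounded moments. By Lemma II(a) and dominated convergence, its expectation tends to the left side of (14). By the asymptotic independence in the same lemma, its second moment tends to the square of that number. Hence

$$\|\widehat E^*-E^*\|\le\varepsilon/2\tag{16}$$

with probability tending to one. This event depends on $s$ alone.

For any admissible data, (2), Lemma I and the Cauchy–Schwarz inequality give

$$\frac1M\sum_x\big|I(x)-|E^*(x)|^2\big|\le\sigma+\|\widetilde E-E^*\|\big(\|\widetilde E\|+\|E^*\|\big)\le C\sigma+o(1).$$

The net is bounded and Lipschitz, so $|\varphi(Y)-\varphi(Y')|^2\le C_\varphi\sum_u|Y_u-Y'_u|$, with the sum taken over its window. Therefore

$$\|\widehat E-\widehat E^*\|^2\le C'_\varphi\,\sigma+o(1).\tag{17}$$

Choose $\sigma$ so that $C'_\varphi\sigma<\varepsilon^2/16$. The claim follows from (16), (17) and $\|E-E^*\|\to0$. •

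**Theorem III** - Fix in addition a finite alphabet $\mathcal A$. There are nets $\varphi,\psi$ and a number $\sigma>0$, all independent of $n$, with the following property. With probability tending to one, uniformly over the laws in $\mathcal L_{\mathcal A}$,

$$\#\{j\in A_n:\widehat s_j\ne s_j\}\le\varepsilon N\quad\text{for all data that are $\sigma$-admissible for }s.$$

*Proof* - Let $\Delta$ be the least distance between two symbols. Take $\psi$ from (15) with $\beta=\Delta\sqrt\varepsilon/6$. For a field $f$ on $X_n$, put

$$\Psi(f)_j=\psi\big(j/n,((Pf)_{j+u})_u\big).$$

By Lemma I(c), $\|\Psi(E)-s\|^2$ differs by $o(1)$ from the average over $j\in A_n$ of

$$\big|\psi\big(j/n,((\kappa_{j/n}\star s)_{j+u})_u\big)-s_j\big|^2.$$

These terms are bounded. Their covariances tend uniformly to zero with distance, because $s$ has finite-range dependence and the filters have uniformly summable tails. The mean of their average is a Riemann sum for the left side of (15). Thus $\|\Psi(E)-s\|\le2\beta$ with probability tending to one, uniformly in $\nu$.

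By Lemma I(a) and the Lipschitz property of $\psi$,

$$\|\Psi(\widehat E)-\Psi(E)\|\le C_\psi\|\widehat E-E\|.$$

Now choose $\varphi$ and $\sigma$ from Theorem II, with accuracy $\beta/C_\psi$. Then, with probability tending to one,

$$\|\Psi(\widehat E)-s\|\le3\beta=\Delta\sqrt\varepsilon/2$$

for all admissible data. A wrong symbol requires an error of at least $\Delta/2$, so at most $\varepsilon N$ symbols are wrong. •

## 6. LIMITS OF PERFORMANCE

Three features of Theorem III cannot be removed by any algorithm. Take $\mathcal A=\{0,1\}$. In (ii) and (iii), the faults are independent with probability $P_F$.

(i) *Some states must be excluded.* The two checkerboard states differ at every radiator. By Lemma I(a,b), the mean absolute difference of their intensities tends to zero. For any fixed $\sigma$ and large $n$, the same data are admissible for both.

(ii) *A positive fraction of errors is unavoidable at fixed $\sigma$.* Choose $e_j=-s_j$ on a fixed set of $\lfloor\sigma^2N\rfloor$ radiators, with no other errors. The data are then independent of those states. The expected number of mistakes is at least $\min(P_F,1-P_F)\lfloor\sigma^2N\rfloor$.

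(iii) *The tolerance must decrease at least exponentially in $N/M$.* Round the intensities down to multiples of $\sigma$. A nonnegative integer variable of mean $m$ has entropy at most $\log(e(1+m))$. By Lemma I(a) and concavity, the data have entropy at most $M\log(e(1+C/\sigma))$. If the expected error fraction is at most $\varepsilon<\min(P_F,1-P_F)$, Fano's inequality gives

$$N\big(H_2(P_F)-H_2(\varepsilon)\big)\le M\log\big(e(1+C/\sigma)\big),\tag{18}$$

where $H_2$ is the binary entropy.

Thus a shortage of samples has a price in signal-to-noise ratio. Theorem III shows that, for fixed proportions, this price is finite and does not grow with the array.

## 7. CONCLUSIONS - HINTS FOR FUTURE RESEARCH

For the random planar arrays of Section 2, one intensity scan determines the field on the scanned patch, and almost all of the discrete states, at a noise level and a position tolerance independent of $N$. The reason is that the complex zeros of the limiting speckle form a single curve. The intensity then leaves only a choice between the field and its twin, up to a plane wave factor. The coherent beam and the asymmetry of the local spectrum settle that choice.

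The proof gives no explicit value for $\sigma$ or for the size of the nets, and it is open whether the exponential rate in (18) can be attained. Also open are exact identification under weak random noise, scans outside the coherent beam, and linear arrays. In one variable the zeros are isolated, so Theorem I has no counterpart there.

## APPENDIX A - RELEVANT TO LEMMA I

We use the standard stationary and non-stationary phase estimates [18, Ch. VIII]. The Hessian of $\rho$ is positive definite, and $\nabla\rho$ is an odd diffeomorphism of $\mathbb R^2$ onto the open unit disc.

*Part (a).* Consider kernels of the form

$$n^{-1}\alpha(x/n)\,e^{ikn\rho(x/n)},\tag{A1}$$

where $\alpha$ has fixed compact support and derivatives bounded uniformly in $n$. By Poisson summation, the Fourier series of such a kernel on $\frac12\mathbb Z^2$ is

$$4n\sum_{l\in\mathbb Z^2}\int\alpha(t)\,e^{in[k\rho(t)-(\xi+4\pi l)\cdot t]}\,dt,\qquad\xi\in[-2\pi,2\pi]^2.$$

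The integral with $l=0$ is $O(1/n)$ uniformly in $\xi$, because the Hessian is nondegenerate. The others are $O((n|l|)^{-3})$. Convolution with (A1) is therefore bounded on $\ell^2$, uniformly in $n$. After a smooth cutoff equal to one on $B-S$, the kernel $g_n$ has this form. This bounds $E$, the field of the errors $e_j$, and the adjoint-type operator $P$.

Let $g_n(x;\delta)$ be the kernel of a displaced radiator, with $\delta\in[-1,1]^3$. Its distance function differs from $n\rho(x/n)$ by a function of $(x/n,\delta)$ that is bounded, with all its derivatives, uniformly for large $n$. So, after the same cutoff, all $\delta$-derivatives of $g_n(x;\delta)$ have the form (A1). Moreover

$$g_n(x;\delta)-g_n(x;0)=\sum_{\emptyset\ne J\subset\{1,2,3\}}\ \int_{\prod_{i\in J}[0,\delta_i]}\partial_Jg_n(x;\theta)\,d\theta_J,$$

with oriented integrals and $\theta_i=0$ for $i\notin J$.

For each $J$, the corresponding change of the field is an integral over $[-\sigma,\sigma]^J$ of bounded convolutions. Each is applied to the excitations multiplied by factors $0$ or $\pm1$. The total norm is $O(\sigma)$.

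*Part (b).* Take $\zeta\in C_c^\infty(S)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\overline B$. For $t=x/n\in B$, Poisson summation gives

$$\sum_j\zeta(j/n)g_n(x-j)=-in\sum_l\int\frac{\zeta(p)}{\rho(t-p)}\,e^{in[k\rho(t-p)-kd-2\pi l\cdot p]}\,dp.$$

The only stationary point is at $l=0$, $p=t$. It contributes $2\pi/k+O(1/n)$, uniformly in $t$. With the factor $(-1)^{j_1+j_2}$, the frequencies $2\pi l$ are shifted by $(\pi,\pi)$, and there is no stationary point.

By (a), replacing $\zeta$ by $1_S$ changes either field by at most $C\|1_S-\zeta\|_{L^2}+o(1)$ in norm. This can be made arbitrarily small.

*Part (c).* We have $(PE)_j=\sum_{j'\in A_n}K_n(j,j')s_{j'}$, where

$$K_n(j,j')=\sum_l\int\frac{\chi(t)\,e^{in[k\rho(t-j'/n)-k\rho(t-j/n)-4\pi l\cdot t]}}{\rho(t-j'/n)\,\rho(t-j/n)}\,dt.$$

The terms with $l\neq0$ sum to $O(n^{-3})$. For $l=0$, the whole phase has gradient of size at least $c|j-j'|$, by strong convexity of $\rho$ on bounded sets. All its derivatives are $O(|j-j'|)$. Three integrations by parts, together with $|j-j'|\le Cn$, give

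$$|K_n(j,j')|\le C(1+|j-j'|)^{-3}.$$

For fixed $u$ and $v$, Taylor's formula gives $K_n(j+u,j+u+v)-\kappa_{j/n}(v)\to0$ uniformly. The bound on $\kappa_p$ follows, and dominated summation proves the rest. •

## APPENDIX B - RELEVANT TO LEMMA II

Put $\xi_t(p)=k\nabla\rho(t-p)$. For bounded $u$,

$$g_n(x+u-j)=g_n(x-j)\,e^{iu\cdot\xi_{x/n}(j/n)}+O(n^{-2}).\tag{B1}$$

Let $f_\nu(\xi)=\sum_v\operatorname{Cov}(s_v,s_0)e^{-i\xi\cdot v}$. This is a nonnegative trigonometric polynomial, continuous in $\nu$ and not identically zero. By (B1), the covariance of $E^*(x_n+u)$ and $E^*(x_n+u')$ tends to

$$\int_S f_\nu(\xi_t(p))\,e^{i(u-u')\cdot\xi_t(p)}\,\frac{dp}{\rho(t-p)^2}.\tag{B2}$$

Changing variables to $\xi=\xi_t(p)$ defines a bounded density $w_{t,\nu}$. It is continuous and positive on $\Omega=\xi_t(S)\cap\{f_\nu>0\}$ and vanishes elsewhere. This set is open, dense and of full measure in $\xi_t(S)$. The set $\xi_t(S)$ is a neighborhood of the origin, with closure in $\{|\xi|<k\}$. So Definition III is satisfied with $a=2\pi\mu/k$.

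The remaining centered second moments are those without complex conjugation and those between the two locations. Up to $o(1)$, each has the form $n^{-2}\sum_j\alpha(j/n)e^{i\Phi_n(j)}$, with $\alpha$ continuous. On a block of side $L$ near $np$, the phase is linear up to $O(L^2/n)$. Its limiting slope is, up to sign, one of

$$2\xi_t(p),\qquad2\xi_{t'}(p),\qquad\xi_t(p)\pm\xi_{t'}(p).$$

These vectors have length less than $2\pi$, and each vanishes for at most one $p$. Sum the geometric series on each block, and let first $n$ and then $L$ tend to infinity. All these moments tend to zero.

Each summand in (5) is $O(1/n)$. By finite-range dependence, joint cumulants of order $m\ge2$ are $O(n^{2-m})$. This bounds all moments. The cumulants of order $m\ge3$ vanish in the limit, which proves (a).

If $w_{t,\nu'}(\xi)=w_{t,\nu}(-\xi)$ almost everywhere, then $\xi_t(S)$ is symmetric about the origin up to a null set. Since $\nabla\rho$ is an odd diffeomorphism, $S$ is symmetric about $t$ up to a null set. Then $t$ is the centroid of $S$, which proves (b). •
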